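\documentclass[letterpaper,english]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{babel}
\begin{document}

\title{Optimal Vertex Covers of the Hanoi Networks from a Partition into Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum vertex covers of the Hanoi networks HN3 and HN5 on $N=2^k+1$ sites are determined and counted by an elementary argument. Each network is cut into triangles, edges and at most three single sites, none of which can hold more than one uncovered vertex. The resulting bound is attained on HN5 by the multiples of three, and for $k\geq3$ it exceeds the optimum on HN3 by exactly one. This proves the asymptotic coverages $5/8$ for HN3 and $2/3$ for HN5, which Boettcher and Hartmann obtained with the renormalization group. The same partition gives closed integer recursions for the number of optimal covers. Each ground-state entropy density follows as a series of positive terms, and the previously extrapolated values $0.160426(1)$ and $0.11983(1)$ are proved to hold within their stated errors.
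\end{abstract}
\maketitle

\section{Introduction\label{sec:intro}}

We revisit the optimal vertex covers of the Hanoi networks HN3~\cite{BGG} and HN5~\cite{BCZ}. A vertex cover is a set of sites that touches every edge, and finding a smallest one is NP-hard on general graphs~\cite{Karp}. The sites outside a cover form an independent set, or, in physical terms, a packing of hard-core particles~\cite{WH}. The Hanoi networks are small-world graphs with a recursive structure, on which such packings are frustrated and highly degenerate.

Boettcher and Hartmann~\cite{BH} found that an optimal cover takes a fraction $5/8$ of the sites of HN3 and $2/3$ of those of HN5, with entropy densities $0.160426(1)$ and $0.11983(1)$. They mapped the lattice gas onto an Ising-like model with six couplings and followed its renormalization-group (RG) flow into the singular limit of infinite chemical potential. The asymptotic behavior of that flow was identified with some help from numerics. The optimum at finite size came from Monte Carlo simulations, and the entropies from extrapolation. For HN3 they also set up counting recursions, which did not close but gave a lower bound of about $0.1256$ on the entropy. Cheng and Boettcher~\cite{CB} later compared the RG results with Wang--Landau sampling. We know of no other derivation.

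Here we work with the densest packings from the start, so that there are no couplings and no singular limit to analyze. The standard observation that a clique holds at most one particle, applied to a suitable partition of the sites, settles the coverage of each network in a paragraph. It also forces an optimal packing to occupy all cliques of the partition, or all but one, and this makes the packings easy to count.

The counting itself follows a familiar pattern, in which configurations are sorted by the states of a few boundary sites. It has been used for independent sets on other self-similar graphs in Refs.~\cite{CCY,SLZ}, and a general framework is given in Ref.~\cite{HP}. Our labeling of states by the two ends and the midpoint is that of Appendix~C of Ref.~\cite{BH}. We point out below which of our recursions already occur there, but no result of these papers is assumed.

The networks are described in Sec.~\ref{sec:geometry}, and the results are stated precisely in Sec.~\ref{sec:gas}. Section~\ref{sec:proof} contains the proof, first for the packing fraction and then for the entropy, and Sec.~\ref{sec:conclusions} concludes. The Appendix evaluates the two entropy series and connects the results to the gas at large chemical potential.

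\section{Block Structure of the Hanoi Networks\label{sec:geometry}}

Both networks have the sites $0,1,\ldots,2^k$, so that $N=2^k+1$. A \emph{block of order} $j$, for $0\leq j\leq k$, is an interval of sites $[l2^j,(l+1)2^j]$ with integer $0\leq l<2^{k-j}$. For $j\geq1$ we call its left end, midpoint and right end its \emph{terminals}, and its other sites its \emph{interior}. For $j\geq2$ it consists of two halves that share one site, and the midpoints of these halves are its \emph{quarter points}. Every site other than $0$ and $2^k$ is the midpoint of exactly one block, whose order is the \emph{level} of that site.

In HN3, an edge joins the two ends of each block of order $0$, and the two quarter points of each block of order at least $2$. The first kind forms the backbone, and the second gives the links $1$--$3$, $5$--$7$, \ldots, $2$--$6$, $10$--$14$, and so on. HN5 has these edges and, in addition, one between the two ends of \emph{every} block, including the edge $0$--$2^k$. These are the conventions used for the counts in Ref.~\cite{BH}.

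A block of order $j$ is thus a copy of the network with $k=j$. For $j\geq2$, the only edges of a block that lie in neither half are the one between its quarter points and, in HN5, the one between its ends.

\section{Optimal Covers as Densest Packings\label{sec:gas}}

A \emph{packing} is a set of pairwise non-adjacent sites, which we call occupied. Let $\alpha_k$ be the largest size of a packing and $\Omega_k$ the number of packings of that size. Since covers are the complements of packings, there are $\Omega_k$ optimal covers, each of size $N-\alpha_k$. The minimal coverage and its entropy density are
\begin{equation}
c_{\rm min}=1-\lim_{k\to\infty}\frac{\alpha_k}{N},\qquad
s=\lim_{k\to\infty}\frac{\ln\Omega_k}{N}.
\label{eq:def}
\end{equation}
We will prove that these limits exist and that
\begin{align}
\text{HN3:}\quad&\alpha_k=3\cdot2^{k-3}+1\quad(k\geq3),
&c_{\rm min}&=\frac58,
&s&=\sum_{k\geq3}\frac{\ln r_k}{2^{k+1}},
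\label{eq:main3}\\
\text{HN5:}\quad&\alpha_k=\lceil N/3\rceil\quad(k\geq1),
&c_{\rm min}&=\frac23,
&s&=\frac13\sum_{k\geq1\ {\rm odd}}\frac{\ln q_k}{2^{k+1}},
\label{eq:main5}
\end{align}
where the rational numbers $r_k$ and $q_k$ are defined by
\begin{align}
r_3=3,\quad r_4=\frac{10}{3},\qquad r_{k+2}&=r_k+\frac{2^{k+1}}{r_kr_{k+1}},
\label{eq:r}\\
q_1=3,\qquad q_{k+2}&=3-\frac{2}{q_k^2}.
\label{eq:q}
\end{align}
An immediate induction gives $3\leq r_k\leq2^k$ and $2\leq q_k\leq3$. Hence both series converge, and both sums are positive. Appendix~A shows that
\begin{equation}
0.160425<s_{\rm HN3}<0.160427,\qquad 0.119830<s_{\rm HN5}<0.119833.
\label{eq:values}
\end{equation}
The same values of $c_{\rm min}$ and $s$ arise in the grand canonical ensemble if the size is sent to infinity before the chemical potential, as we verify in Appendix~B.

\section{Clique Partitions of the Hanoi Networks\label{sec:proof}}

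In each network we choose a family of disjoint cliques, called \emph{cells}. A cell contains at most one particle. When the interior of a block is a union of cells, we call a packing of that block \emph{full} if each of these cells contains a particle. We write $f_k(xyz)$ for the number of full packings of a block of order $k$ whose terminals have occupation numbers $x,y,z\in\{0,1\}$, read from left to right. Our cells will be symmetric under reflection, so $f_k(xyz)=f_k(zyx)$.

\subsection{Packing Fraction}

\subsubsection{Analysis for HN3}

The cells of HN3 are the triangles $\{4l+1,4l+2,4l+3\}$ and the pairs of quarter points of the blocks of order at least $4$. The triangles partition levels $1$ and $2$, and the pairs partition levels $3,\ldots,k-1$. For $k\geq3$ the interior of the network therefore splits into $2^{k-2}$ triangles and $2^{k-3}-1$ pairs, and every packing $I$ satisfies
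\begin{equation}
|I|=3\cdot2^{k-3}-1+\#\{\text{occupied terminals}\}-\#\{\text{empty cells}\}.
\label{eq:size}
\end{equation}

For $k=3$, a full packing takes one site from $\{1,2,3\}$ and one from $\{5,6,7\}$. The terminals leave $3-x-y$ choices for the first and $3-y-z$ for the second, and only the combination $\{2,6\}$ is excluded. At each higher order, a full packing consists of two full halves with exactly one of their midpoints occupied. Thus, for $k\geq3$,
\begin{align}
f_3(xyz)&=(3-x-y)(3-y-z)-1,\label{eq:f3}\\
f_{k+1}(xyz)&=f_k(x1y)\,f_k(y0z)+f_k(x0y)\,f_k(y1z).\label{eq:frec}
\end{align}
It follows by induction that $f_k(xyz)$ vanishes precisely for $xyz=111$. This is clear in Eq.~(\ref{eq:f3}). In Eq.~(\ref{eq:frec}), the first term then vanishes exactly when $x=y=1$ and the second exactly when $y=z=1$. So a full packing can occupy two terminals but not three, and Eq.~(\ref{eq:size}) gives
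\begin{equation}
\alpha_k=3\cdot2^{k-3}+1,\qquad c_{\rm min}=\frac58.
\end{equation}

\subsubsection{Analysis for HN5}

In HN5, the midpoint and the two quarter points of a block form a triangle. We take as cells these triangles for all blocks of even order $j\geq2$. They partition levels $1$ and $2$, levels $3$ and $4$, and so on. What remains is the triangle $\{0,2^{k-1},2^k\}$ if $k$ is odd, and the edge $\{0,2^k\}$ if $k$ is even. The sites are thereby partitioned into $\lceil N/3\rceil$ cliques, so $\alpha_k\leq\lceil N/3\rceil$. On the other hand, adjacent sites always differ by a power of two. The $\lceil N/3\rceil$ multiples of three therefore form a packing, and
\begin{equation}
\alpha_k=\lceil N/3\rceil,\qquad c_{\rm min}=\frac23.
\end{equation}
In particular, a packing is optimal exactly when it meets every clique of this partition.

\subsection{Number of Optimal Packings and Entropy}

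\subsubsection{Results for HN3}

By Eq.~(\ref{eq:size}), an optimal packing either is full and occupies two terminals, or occupies all three and leaves exactly one cell empty. Let $Z_k$ count the second kind, and put
\[
A_k=f_k(000),\quad B_k=f_k(100),\quad X_k=f_k(110),\quad Y_k=f_k(101)=f_k(010).
\]
The last equality holds because both numbers equal $3$ for $k=3$, and Eq.~(\ref{eq:frec}) gives $2B_kX_k$ for both at order $k+1$. Then $\Omega_k=2X_k+Y_k+Z_k$, where
\begin{equation}
\begin{gathered}
A_{k+1}=2A_kY_k,\qquad B_{k+1}=A_kX_k+B_kY_k,\\
X_{k+1}=X_kY_k,\qquad Y_{k+1}=2B_kX_k,\qquad Z_{k+1}=Y_k^2+2Y_kZ_k.
\end{gathered}
\label{eq:count3}
\end{equation}
The first four equations are instances of Eq.~(\ref{eq:frec}). For the fifth, note that the ends of both halves are occupied. If both quarter points are empty, their cell is the empty one and both halves are full, which gives $Y_k^2$. Otherwise one half has the state $111$ and so must contain the empty cell, while the other half is full with state $101$. This gives $2Y_kZ_k$. Finally $Z_3=2$, because with $0$, $4$ and $8$ occupied we can add either $2$ or $6$ and nothing else.

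The equations for $X_k$ and $Z_k$ appear in Ref.~\cite{BH}. What closes the system is the inclusion of $A_k$ and $B_k$, which count packings that are full but not optimal. The first values are listed in Tab.~\ref{tab:counts}.

\begin{table}[ht]
\caption{\label{tab:counts}Counts for HN3 generated by Eq.~(\ref{eq:count3}). The next step gives $\Omega_7=8651040480$. These totals agree with Ref.~\cite{BH}.}
\begin{tabular}{|c|r|r|r|r|r|r|}
\hline
$k$ & $A_k$ & $B_k$ & $X_k$ & $Y_k$ & $Z_k$ & $\Omega_k$\\
\hline
3 & 8 & 5 & 1 & 3 & 2 & 7\\
4 & 48 & 23 & 3 & 10 & 21 & 37\\
5 & 960 & 374 & 30 & 138 & 520 & 718\\
6 & 264960 & 80412 & 4140 & 22440 & 162564 & 193284\\
\hline
\end{tabular}
\end{table}

To extract the entropy, set $r_k=Y_k/X_k$, so that $r_3=3$ and $r_4=10/3$. From Eq.~(\ref{eq:count3}) we read off $A_k=2^kX_k$ and
\[
r_kr_{k+1}=\frac{2B_k}{X_k},\qquad
\frac{B_{k+1}}{X_{k+1}}=\frac{B_k}{X_k}+\frac{2^k}{r_k},\qquad
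\frac{Z_{k+1}}{X_{k+1}}=r_k+\frac{2Z_k}{X_k}.
\]
The first two relations combine into Eq.~(\ref{eq:r}). Since $r_k\leq2^k$, the third gives $Z_k/X_k\leq k2^k$ by induction, whence $\ln\Omega_k=\ln X_k+O(k)$. Now $X_{k+1}=r_kX_k^2$ and $X_3=1$, so
\begin{equation}
\frac{\ln X_k}{2^k}=\sum_{i=3}^{k-1}\frac{\ln r_i}{2^{i+1}}.
\end{equation}
Letting $k\to\infty$ completes the proof of Eq.~(\ref{eq:main3}).

\subsubsection{Results for HN5}

For odd $k$, the interior of a block of order $k$ is a union of cells, and at most one of its terminals can be occupied. Put
\[
u_k=f_k(000),\qquad v_k=f_k(100),\qquad w_k=f_k(010),
\]
with $u_1=v_1=w_1=1$.

Consider the packings of a block of the even order $k+1$ that meet all of its cells. Both halves are full, and exactly one of the midpoint and the two quarter points is occupied. If both ends are empty, there are $u_kw_k$ packings for each quarter point and $v_k^2$ for the midpoint. If one specified end is occupied, only the far quarter point is available. There are then $v_kw_k$ packings, all with an empty midpoint. Since an optimal packing of the whole network must also meet the one remaining clique, we obtain
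\begin{equation}
\Omega_k=2v_k+w_k,\qquad\Omega_{k+1}=2v_kw_k\qquad(k\text{ odd}).
\label{eq:omega5}
\end{equation}
A block of order $k+2$ consists of two such even blocks, whose midpoints may not both be occupied. Hence
\begin{equation}
u_{k+2}=(2u_kw_k+v_k^2)^2-v_k^4,\qquad
v_{k+2}=v_kw_k(2u_kw_k+v_k^2),\qquad
w_{k+2}=v_k^2w_k^2.
\label{eq:count5}
\end{equation}
This yields $\Omega_2,\ldots,\Omega_7=2,\,7,\,6,\,159,\,1350,\,21268575$, again as in Ref.~\cite{BH}.

In terms of $q_k=1+2u_kw_k/v_k^2$, Eq.~(\ref{eq:count5}) reads $u_{k+2}=(q_k^2-1)v_k^4$, $v_{k+2}=q_kv_k^3w_k$ and $w_{k+2}=v_k^2w_k^2$. Therefore $q_1=3$ and $q_{k+2}=1+2(q_k^2-1)/q_k^2$, which is Eq.~(\ref{eq:q}). (The substitution $q=1+2\eta$ turns it into the limiting recursion for the coupling $\eta$ in Ref.~\cite{BH}.) With $p_k=v_k^2w_k$, we also have
\[
\frac{v_{k+2}}{w_{k+2}}=q_k\,\frac{v_k}{w_k},\qquad p_{k+2}=q_k^2\,p_k^4.
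\]
As $2\leq q_k\leq3$, the first relation gives $1\leq v_k/w_k\leq3^k$. So $\ln u_k$, $\ln v_k$ and $\ln w_k$ all equal $\frac13\ln p_k+O(k)$. The second relation, with $p_1=1$, sums to
\begin{equation}
\frac{\ln p_k}{2^k}=\sum_{i<k,\ i\ {\rm odd}}\frac{\ln q_i}{2^{i+1}}.
\end{equation}
By Eq.~(\ref{eq:omega5}), both $2^{-k}\ln\Omega_k$ and $2^{-k-1}\ln\Omega_{k+1}$ differ from one third of this sum by $O(k2^{-k})$. This completes the proof of Eq.~(\ref{eq:main5}).

\section{Conclusions\label{sec:conclusions}}

The coverages $5/8$ and $2/3$ come from counting the cells of a clique partition, and the entropies from counting the ways to occupy those cells. The argument gives the exact optimum and its degeneracy for every $k\geq3$. It also closes the counting recursions for HN3 that were left open in Ref.~\cite{BH}, and it reduces each entropy to a single scalar recursion.

We have not treated the correlation lengths, the level-resolved densities or the clustering of solutions, which are also studied in Ref.~\cite{BH}. For the last of these, our recursions may be useful: choosing each term with probability proportional to its size, from the top level downward, produces an exactly uniform optimal cover.

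\section*{Appendix}

\subsection*{A: Evaluating the Entropy Series}

For HN3, Eq.~(\ref{eq:r}) gives the values in Tab.~\ref{tab:r}. The terms $3\leq k\leq12$ of the series in Eq.~(\ref{eq:main3}) add up to a number between $0.1599905$ and $0.1599907$.

\begin{table}[ht]
\caption{\label{tab:r}The ratios $r_k$ of Eq.~(\ref{eq:r}), rounded to six decimals.}
\begin{tabular}{|c|r||c|r||c|r|}
\hline
$k$ & $r_k$ & $k$ & $r_k$ & $k$ & $r_k$\\
\hline
3 & 3.000000 & 7 & 7.166845 & 11 & 17.790644\\
4 & 3.333333 & 8 & 8.715320 & 12 & 22.194005\\
5 & 4.600000 & 9 & 11.265379 & 13 & 28.164318\\
6 & 5.420290 & 10 & 13.930158 & & \\
\hline
\end{tabular}
\end{table}

To bound the remainder, write $r_k=2^{k/3}g_k$. Then $g_{k+2}=F(g_k,g_{k+1})$ with $F(g,h)=2^{-2/3}g+1/(gh)$. Let $J=[1.387,1.398]$. On $J\times J$ the function $F$ increases in $g$, because $1.387^{-3}<2^{-2/3}$, and it decreases in $h$. Its extreme values there are
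\[
F(1.387,1.398)=1.3894\ldots,\qquad F(1.398,1.387)=1.3964\ldots,
\]
so it maps $J\times J$ into $J$. Since $g_{12}=1.3871\ldots$ and $g_{13}=1.3971\ldots$ lie in $J$, all later $g_k$ do as well. Consequently, for some $\bar g\in J$,
\[
\sum_{k\geq13}\frac{\ln r_k}{2^{k+1}}=2^{-13}\left(\frac{14}{3}\ln2+\ln\bar g\right),
\]
which lies between $0.0004347$ and $0.0004358$. Adding the two parts proves the first half of Eq.~(\ref{eq:values}).

For HN5, we have $q_1=3$, $q_3=25/9$, $q_5=1713/625$ and $q_7=2.7337\ldots$. The increasing map $q\mapsto3-2/q^2$ sends $[2.73,2.734]$ into itself. Hence, for some $\bar q$ in this interval,
\[
s_{\rm HN5}=\frac1{12}\left(\ln3+\frac14\ln\frac{25}{9}+\frac1{16}\ln\frac{1713}{625}+\frac1{48}\ln\bar q\right).
\]
This lies between $0.119830$ and $0.119833$, which is the second half of Eq.~(\ref{eq:values}).

\subsection*{B: The Limit of Large Chemical Potential}

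At chemical potential $\mu>0$, a packing $I$ has probability $e^{\mu|I|}/\Xi$, and the entropy of the gas is $S=\ln\Xi-\mu\langle|I|\rangle$. We show that the upper and lower limits of $\langle|I|\rangle/N$ and $S/N$ for $k\to\infty$ tend, as $\mu\to\infty$, to $1-c_{\rm min}$ and $s$, respectively.

Since $\Xi\geq\Omega_ke^{\mu\alpha_k}$ and there are at most $2^N$ packings,
\[
\ln\Omega_k+\mu\left(\alpha_k-\langle|I|\rangle\right)\leq S\leq N\ln2.
\]
This gives $0\leq\alpha_k-\langle|I|\rangle\leq N\ln2/\mu$, which settles the density. It also gives the required lower bound $S\geq\ln\Omega_k$.

For the upper bound, recall that the cells belong to a partition of the sites into at most $\alpha_k+1$ cliques. (For HN3, each of the three terminals counts as a clique.) The mean number of empty cells is therefore at most $1+N\ln2/\mu$. Fix an odd $j$ with $3\leq j<k$. Describe a packing by the states of the $2^{k-j+1}+1$ terminals of the blocks of order $j$, by one bit per block that tells whether it is full, and by the interiors of these blocks. A full block has at most $f_j(000)$ possible interiors, since emptying its terminals keeps it full. Any other block has at most $2^{2^j}$ possible interiors and contains an empty cell. Subadditivity of entropy yields
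\[
S\leq\left(3\cdot2^{k-j}+1\right)\ln2+2^{k-j}\ln f_j(000)+2^j\left(1+\frac{N\ln2}{\mu}\right)\ln2.
\]
Dividing by $N$, we find
\[
\limsup_{\mu\to\infty}\,\limsup_{k\to\infty}\frac SN\leq\frac{3\ln2+\ln f_j(000)}{2^j}.
\]
Here $f_j(000)$ is $A_j=2^jX_j$ for HN3 and $u_j$ for HN5. By Sec.~\ref{sec:proof}, the right-hand side tends to $s$ as $j\to\infty$ in both cases.

\end{document}
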